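# A James theorem for strong minimal points and related characterizations in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work characterizes sets that have minimal points whatever the ordering cone is. Let $Y$ be a real Banach space whose points are separated by countably many continuous linear functionals, for instance a separable space or its dual. We prove that a nonempty weakly closed subset of $Y$ has a strong minimal point for every closed pointed convex cone if and only if it is weakly compact. In an arbitrary Banach space, the same equivalence holds with the domination property in place of the existence of one minimal point. This change is necessary: every Banach space embeds isometrically into a Banach space whose unit ball has a strong minimal point for every closed pointed convex cone. The main tool is an extension of James' theorem in which minimizers are replaced by Ekeland points with respect to a totally bounded pseudometric. Finally, a closed bounded convex set is shown to have the domination property for every closed normal cone if and only if it contains no affine copy of the summing basis of $c_0$.

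**Keywords.** Existence of strong minimal points, domination property, James' theorem, weak compactness, Bishop–Phelps lemma, Ekeland variational principle, normal cone, vector optimization.

**Mathematics subject classification.** 46N10, 46B10, 46B40, 58E30, 90C29.

## 1 Introduction

Existence theorems in vector optimization combine a hypothesis on a set $M$ with a hypothesis on an ordering cone $D$ (see [3, 11, 12, 14, 18]). Two of them mark the ends of the scale in a Banach space. By the Bishop–Phelps lemma [2], a closed bounded set has minimal points if $D$ is closed and has the angle property. By Zorn's lemma, a weakly compact set has minimal points if $D$ is merely closed and pointed. Flores-Bazán, Gutiérrez and Novo [7, Section 5] derived a family of such theorems from a Brézis–Browder principle. They observed in [7, Remark 5.3] that the two kinds of hypotheses compensate each other.

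It is natural to ask how much compensation is really needed. Existence has been characterized for a fixed pair $(M,D)$ through cone-completeness [12], and cones that work for all compact sets were studied in [19]. Here we fix the set and let the cone vary. This is the situation of a feasible set that has to admit an efficient choice whatever the decision maker's preferences are. Is weak compactness necessary for this?

If cones of the form $\{\xi>0\}\cup\{0\}$ are admitted, the answer is James' theorem [9]: a weakly closed set on which every continuous linear functional $\xi$ attains its infimum is weakly compact. But in dimension greater than one these cones are not closed, and their closures are not pointed. The positive polar of a closed pointed cone separates points. So, to exclude minimal points from a strictly convex ball, one needs a whole point-separating convex cone of functionals none of whose nonzero members attains its norm, although the norm attaining functionals are dense. The one-sided and conic refinements of James' theorem [4, 6, 15] go in another direction, since they locate one non-attaining functional in a prescribed region. To our knowledge, the question has not been answered even for the unit ball of a separable space.

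The main objective of this work is to answer it. Suppose that countably many functionals separate the points of the space. We prove that every set that is not relatively weakly compact fails to have even a weak minimal point for some closed, based and solid cone (Theorem 4.1). Neither convexity nor boundedness is assumed. It follows that, in every Banach space, a weakly closed set is weakly compact exactly when it has the domination property for all closed pointed cones (Theorem 4.2).

Both results come from a strengthening of James' theorem (Theorem 3.1). A bounded set is relatively weakly compact as soon as every continuous linear functional has on it an Ekeland point with respect to one fixed totally bounded pseudometric. James' theorem is the case of the zero pseudometric.

Unlike James' theorem, Theorem 4.1 does not extend to all Banach spaces. We construct nonreflexive spaces, which can be taken weakly compactly generated, whose unit ball has a strong minimal point for every closed pointed cone (Theorem 5.1). We also find the exact hypothesis that matches the intermediate class of normal cones. For closed bounded convex sets and the domination property, it is the absence of a copy of the summing basis of $c_0$ (Theorem 6.1).

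The paper is organized as follows. Section 2 contains the notation and the known results that are used. Section 3 proves the James theorem for Ekeland points, and Section 4 applies it to minimal points. Section 5 gives the nonseparable counterexample, and Section 6 deals with normal cones.

## 2 Notations and preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space with dual $Y^*$ and closed unit ball $B_Y$, and $M\subset Y$ is nonempty. We say that $Y$ is *countably separated* if some sequence in $Y^*$ separates the points of $Y$. Separable spaces and their duals have this property. In particular, so do $\ell^\infty$, $L^\infty[0,1]$ and the space of measures on a compact metric space.

All cones are convex and contain $0$. Given a cone $D$, we write $y\le_D z$ if $z-y\in D$, and
$$D^+=\{\xi\in Y^*:\xi(d)\ge0\ \ \forall d\in D\}.$$

**Definition 2.1.** A cone $D\subset Y$

(a) is *pointed* if $D\cap(-D)=\{0\}$, and *solid* if $\operatorname{int}D\neq\emptyset$;

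(b) is *based* if some $\xi\in Y^*$ is strictly positive on $D\setminus\{0\}$;

(c) is *normal* if there is $c>0$ such that $\|d\|\le c\|d+d'\|$ for all $d,d'\in D$;

(d) has the *angle property* if some $\xi\in Y^*$ satisfies $\|d\|\le\xi(d)$ for all $d\in D$.

Cones with the angle property are based and normal. Based cones and normal cones are pointed. The sets of strong minimal points and, for solid pointed $D$, of weak minimal points of $M$ are
$$\operatorname{SMin}(M,\le_D)=\{x\in M: M\cap(x-D)=\{x\}\},$$
$$\operatorname{WMin}(M,\le_D)=\{x\in M: M\cap(x-\operatorname{int}D)=\emptyset\}.$$
The first set is contained in the second. For pointed cones, strong minimal points are the usual efficient points.

**Definition 2.2.** $M$ has the *domination property* for $D$ if
$$(y-D)\cap\operatorname{SMin}(M,\le_D)\neq\emptyset\qquad\forall y\in M.$$

This is the conclusion of [7, Proposition 5.1]. The following lemma is classical (see [3, 12]).

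**Lemma 2.1.** A weakly compact set has the domination property for every closed pointed cone.

*Proof.* The sections $M\cap(x-D)$ are weakly compact. Hence every chain in $M\cap(y-D)$ has a lower bound in this set, and Zorn's lemma applies. $\square$

We shall use two further known results.

**Lemma 2.2** (Grothendieck [8]). A bounded set $M\subset Y$ is relatively weakly compact if and only if
$$\lim_i\lim_j f_i(z_j)=\lim_j\lim_i f_i(z_j)$$
for all sequences $(z_j)\subset M$ and $(f_i)\subset B_{Y^*}$ for which both iterated limits exist.

**Lemma 2.3** (see [17, Section 2]). A weakly Cauchy sequence in $Y$ that is not weakly convergent has a subsequence whose consecutive differences form a seminormalized basic sequence.

Finally, $(u_n)$ is a *convex block sequence* of $(f_i)$ if $u_n\in\operatorname{co}\{f_i:i\in I_n\}$ for some finite sets $I_n$ with $\max I_n<\min I_{n+1}$.

## 3 A James theorem for Ekeland points

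**Definition 3.1.** Let $\rho$ be a pseudometric on $M$. A point $x\in M$ is a *$\rho$-Ekeland point* of $\xi\in Y^*$ on $M$ if
$$\xi(x)\le\xi(y)+\rho(x,y)\qquad\forall y\in M.$$

If $M$ is closed and bounded and $\rho$ is the norm distance, such points always exist by Ekeland's principle [5]. We show that the situation changes completely when $\rho$ is totally bounded.

Two lemmas are needed. The first is a localized form of an argument of Pryce [16].

**Lemma 3.1.** Let $(f_i)\subset B_{Y^*}$ converge pointwise on a countable set $N_0\subset M$, and let $\mathcal B$ be a countable family of subsets of $M$. Then there are a countable set $N$ with $N_0\subset N\subset M$ and a subsequence $(f'_i)$ that converges pointwise on $N$ to a function $\ell$, such that
$$\inf_{V\cap N}\ell\le\liminf_i f'_i(x)\qquad\forall V\in\mathcal B,\ \forall x\in V.\tag{1}$$

*Proof.* Enumerate the pairs $(V,r)\in\mathcal B\times\mathbb Q$ and treat them in turn. If the current subsequence has lower limit smaller than $r$ at some $y\in V$, select such a point and pass to a subsequence that converges at $y$ to a number smaller than $r$. Otherwise do nothing.

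Let $N$ consist of $N_0$ and the selected points, and let $(f_i')$ be the diagonal subsequence. If $x\in V$ and $\liminf_i f_i'(x)<r\in\mathbb Q$, then a point was selected at the step $(V,r)$. Hence $\inf_{V\cap N}\ell<r$, which proves (1). $\square$

**Lemma 3.2.** Let $(f_i)\subset B_{Y^*}$, let $\mathcal P$ be a finite family of nonempty bounded subsets of $Y$, and let $\eta>0$. Then $(f_i)$ has a convex block sequence $(f_i')$ such that
$$\Big|\sup_P u-\sup_P v\Big|\le\eta\qquad\forall P\in\mathcal P,\ \forall u,v\in\overline{\operatorname{co}}\{f_i':i\geq1\},$$
where the closure is taken in norm.

*Proof.* The required property passes to further convex block sequences, so it suffices to treat one set $P$. The numbers
$$s_m=\inf\Big\{\sup_P u: u\in\operatorname{co}\{f_i:i\ge m\}\Big\}$$
increase to a finite limit $s$. Fix $m$ with $s_m\ge s-\eta/2$. Since $s_j\le s$ for all $j$, there is a convex block sequence $(f_i')$ of $(f_i)_{i\ge m}$ with $\sup_P f_i'\le s+\eta/2$ for all $i$. Then $|\sup_Pu-s|\le\eta/2$ for $u\in\operatorname{co}\{f'_i:i\ge1\}$. The same holds on the closure because $P$ is bounded. $\square$

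**Theorem 3.1** (JAMES THEOREM FOR EKELAND POINTS). Let $M\subset Y$ be bounded and let $\rho$ be a totally bounded pseudometric on $M$. If every $\xi\in Y^*$ has a $\rho$-Ekeland point on $M$, then $M$ is relatively weakly compact.

*Proof.* Suppose that $M$ is not relatively weakly compact. By Lemma 2.2, after changing signs and discarding finitely many functionals if necessary, there are $(z_j)\subset M$, $(f_i)\subset B_{Y^*}$, $b\in\mathbb R$ and $\theta>0$ such that
$$\lim_j\lim_i f_i(z_j)=b,\qquad \lim_j f_i(z_j)\ge b+\theta\quad\forall i.\tag{2}$$
The hypothesis is unchanged if $\rho$ is multiplied by a positive constant, so we may assume that $\rho\le\theta/2$. Put $\eta_n=4^{-n-2}\theta$.

*Step 1: reduction to a countable set.* Let $\tau$ be the topology on $M$ generated by $\rho$ and the functions $f_i$. It has a countable base $\mathcal B$. Apply Lemma 3.1 with $N_0=\{z_j:j\ge1\}$ to obtain $N$, $\ell$ and a subsequence, which we again denote by $(f_i)$. Then (1) and (2) hold for this sequence.

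*Step 2: construction of the functional.* We define a convex block sequence $(u_n)$ of $F_0=(f_i)$ by recursion. Suppose that $u_1,\dots,u_{n-1}$ and a convex block sequence $F_{n-1}$ of $F_0$ have been chosen. The pseudometric
$$d_n(y,y')=\rho(y,y')+|\ell(y)-\ell(y')|+\sum_{k<n}|u_k(y-y')|$$
is totally bounded on $N$. Take a finite partition $\mathcal P_n$ of $N$ into nonempty sets of $d_n$-diameter at most $\eta_n$. Apply Lemma 3.2 to $F_{n-1}$, $\mathcal P_n$ and $\eta_n$. Let $u_n$ be the first term of the resulting sequence, and let $F_n$ consist of the remaining terms.

Define $v_n=\sum_{k\ge n}2^{n-1-k}u_k\in B_{Y^*}$. Then
$$v_{n+1}=2v_n-u_n,\qquad v_1=\sum_{k<n}2^{-k}u_k+2^{1-n}v_n.\tag{3}$$
Both $u_n$ and $v_n$ lie in the closed convex hull of the sequence obtained at stage $n$, so
$$\sup_P u_n\le\sup_P v_n+\eta_n\qquad\forall P\in\mathcal P_n.\tag{4}$$
Let $w$ be a weak$^*$ cluster point of $(v_n)$. Since $v_n\in\overline{\operatorname{co}}\{f_i:i\ge n\}$, we have
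$$w=\ell\ \text{ on }N,\qquad \liminf_i f_i(x)\le w(x)\quad\forall x\in M.\tag{5}$$
Put $g=v_1-w$. By (2) and (5), $\lim_j g(z_j)\ge\theta$.

*Step 3: $-g$ has no $\rho$-Ekeland point.* Suppose that $x\in M$ satisfies
$$g(y)\le g(x)+\rho(x,y)\qquad\forall y\in M.\tag{6}$$
Taking $y=z_j$ and letting $j\to\infty$, we get $g(x)\ge\theta/2$.

Fix $n$. The functionals $v_1$ and $u_n-v_n$ are $\tau$-continuous on $M$, being uniform limits on $M$ of linear combinations of the $f_i$. Hence (1) and (5) provide $x'\in N$ such that each of the numbers
$$\rho(x,x'),\qquad |v_1(x-x')|,\qquad |(u_n-v_n)(x-x')|,\qquad w(x')-w(x)$$
is at most $\eta_n$. In particular, $g(x)\le g(x')+2\eta_n$.

Let $P\in\mathcal P_n$ contain $x'$, and let $y\in P$. Then $\rho(x,y)\le2\eta_n$, and (6) gives $g(y-x')\le4\eta_n$. On the other hand, (3), (5) and $d_n(y,x')\le\eta_n$ give
$$g(y-x')\ge2^{1-n}v_n(y-x')-\eta_n.$$
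Therefore $\sup_Pv_n\le v_n(x')+5\cdot2^{n-1}\eta_n$. By (4) and the choice of $x'$,
$$(u_n-v_n)(x)\le(u_n-v_n)(x')+\eta_n\le(5\cdot2^{n-1}+2)\eta_n\le2^{-n-2}\theta.$$

By (3), this says that $v_{n+1}(x)\ge v_n(x)-2^{-n-2}\theta$. As $n$ was arbitrary, $v_n(x)\ge v_1(x)-\theta/4$ for all $n$. Consequently $w(x)\ge v_1(x)-\theta/4$, that is, $g(x)\le\theta/4$. This contradicts $g(x)\ge\theta/2$. $\square$

**Remark 3.1.** For $\rho=0$, Theorem 3.1 is James' theorem for bounded sets. Forming a series of nearly optimal convex combinations and subtracting a cluster point is the method of James and Pryce [9, 10, 16]. The additional ingredient here is that this is done simultaneously on all cells of a sequence of finite partitions whose mesh tends to zero. No continuity of $\rho$ is required.

For a nonempty norm compact set $K\subset Y^*$, put
$$q_K(y)=\max_{k\in K}|k(y)|.$$
This is a continuous seminorm. Approximating $K$ by finite sets shows that bounded subsets of $Y$ are totally bounded for $q_K$. For these seminorms the boundedness of $M$ can be dropped.

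**Corollary 3.1.** Let $M\subset Y$ fail to be relatively weakly compact, and let $K\subset Y^*$ be nonempty and norm compact. Then there is $\xi\in Y^*$ such that
$$\forall x\in M\quad\exists y\in M:\qquad \xi(x-y)>q_K(x-y).\tag{7}$$
In particular, no member of $\xi+K$ attains its infimum on $M$.

*Proof.* If $M$ is bounded, apply Theorem 3.1 with $\rho(x,y)=q_K(x-y)$.

Let $M$ be unbounded. Since $q_K(x-y)\le q_K(x)+q_K(y)$, it suffices to find $\xi$ with $\inf_M(\xi+q_K)=-\infty$. Suppose that there is none. Then
$$\xi\longmapsto\sup_{y\in M}\big(-\xi(y)-q_K(y)\big)$$
is a finite, convex and lower semicontinuous function on the Banach space $Y^*$. It is therefore continuous, and so bounded above by some $c$ on a ball $rB_{Y^*}$ with $r>0$. This means that
$$r\|y\|\le q_K(y)+c\qquad\forall y\in M.$$
Take $y_n\in M$ with $\|y_n\|\to\infty$. By compactness, after passing to a subsequence there is $k\in K\cup(-K)$ with $k(y_n)\ge r\|y_n\|/2$ for all $n$. For $t$ large enough, $\xi=-tk$ satisfies $(\xi+q_K)(y_n)\le-\|y_n\|$, a contradiction.

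The last assertion holds because (7) gives $(\xi+k)(x-y)>0$ for all $k\in K$. $\square$

Thus, in the dual of every nonreflexive space, the functionals that do not attain their norm contain a translate of every norm compact set. The next result shows that, among continuous seminorms, total boundedness is the exact hypothesis for Theorem 3.1.

**Proposition 3.1.** Let $Y$ be nonreflexive, let $q$ be a continuous seminorm for which $B_Y$ is not totally bounded, and put $\rho(x,y)=q(x-y)$. Then there is a bounded set $M$, not relatively weakly compact, on which every $\xi\in Y^*$ has a $\rho$-Ekeland point.

*Proof.* Take $\delta>0$ and $(x_n)\subset B_Y$ with $q(x_n-x_m)\ge2\delta$ for $n\ne m$. Take a bounded sequence $(z_n)$ with $q(z_n)\le\delta/2$ whose range is not relatively weakly compact. At least one of the sets $\{x_n:n\ge1\}$ and $\{x_n+z_n:n\ge1\}$ is not relatively weakly compact. Call it $M$. Distinct points of $M$ are at $\rho$-distance at least $\delta$, so every $x\in M$ with $\xi(x)\le\inf_M\xi+\delta$ is a $\rho$-Ekeland point of $\xi$. $\square$

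## 4 Existence of strong minimal points and weak compactness

We can now prove the converse of Lemma 2.1.

**Theorem 4.1** (JAMES THEOREM FOR MINIMAL POINTS). Let $Y$ be countably separated and let $M\subset Y$ be weakly closed. The following statements are equivalent.

(a) $M$ is weakly compact.

(b) $M$ has the domination property for every closed pointed cone.

(c) $\operatorname{SMin}(M,\le_D)\ne\emptyset$ for every closed pointed cone $D$.

(d) $\operatorname{WMin}(M,\le_D)\ne\emptyset$ for every closed, based and solid cone $D$.

If $M$ is not assumed to be weakly closed, (d) still implies that $M$ is relatively weakly compact.

*Proof.* Lemma 2.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate. It remains to prove the last assertion.

Suppose that $M$ is not relatively weakly compact. Let $(k_n)\subset B_{Y^*}$ separate points, and put $K=\{0\}\cup\{k_n/n:n\ge1\}$. Then $K$ is norm compact and $q_K$ is a continuous norm. Take $\xi$ as in Corollary 3.1 and define
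$$D=\{d\in Y: q_K(d)\le\xi(d)\}.\tag{8}$$
This is a closed convex cone. It is based because $\xi(d)\ge q_K(d)>0$ for $d\in D\setminus\{0\}$. By (7) and continuity, for each $x\in M$ there is $y\in M$ with $x-y\in\operatorname{int}D$. Hence $D$ is solid and $\operatorname{WMin}(M,\le_D)=\emptyset$. $\square$

For the domination property, no assumption on the space is needed.

**Theorem 4.2** (DOMINATION PROPERTY AND WEAK COMPACTNESS). Let $Y$ be any Banach space and let $M\subset Y$ be weakly closed. The following statements are equivalent.

(a) $M$ is weakly compact.

(b) $M$ has the domination property for every closed pointed cone.

(c) $M$ has the domination property for every closed based cone.

If $M$ is not assumed to be weakly closed, (c) still implies that $M$ is relatively weakly compact.

*Proof.* Again only the last assertion needs proof. If $M$ is not relatively weakly compact, Lemma 2.2 gives a closed separable subspace $Z$ such that $M\cap Z$ is not relatively weakly compact. By Theorem 4.1 there is a closed based cone $D$ in $Z$ with $\operatorname{SMin}(M\cap Z,\le_D)=\emptyset$. This cone is closed in $Y$, and it is based in $Y$ by the Hahn–Banach theorem. For $y\in M\cap Z$, the section $M\cap(y-D)$ is contained in $M\cap Z$. Hence it contains no strong minimal point of $M$. $\square$

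**Corollary 4.1.** A countably separated Banach space is reflexive if and only if its unit ball has a strong minimal point for every closed pointed cone.

**Remark 4.1.** (a) The cone (8) has the angle property with respect to the weaker norm $q_K$. So the Bishop–Phelps lemma fails, on every set that is not relatively weakly compact, once the angle is measured in this norm.

(b) Based cones admit a strictly increasing linear scalarization, so they satisfy assumption (A1)(a) of [7]. Theorem 4.2 shows that, for weakly closed sets, no hypothesis on $M$ weaker than weak compactness can give the conclusion of [7, Proposition 5.1] for all closed based cones.

(c) Let $Y$ be countably separated and let $F:X\to Y$ be any mapping on a nonempty set. Suppose that the problem of minimizing $F$ has a weakly efficient solution for every closed, based and solid cone. Then $F(X)$ is relatively weakly compact, by Theorem 4.1.

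## 5 A nonseparable counterexample

In general Banach spaces, the existence of a minimal point of the unit ball for every closed pointed cone puts no restriction on the subspaces.

**Theorem 5.1.** For every Banach space $Z$ there are a set $\Gamma$ and an equivalent norm on $Y=Z\times\ell^2(\Gamma)$ such that

(i) $z\mapsto(z,0)$ is an isometry;

(ii) $\operatorname{SMin}(B_Y,\le_D)\ne\emptyset$ for every closed pointed cone $D\subset Y$.

If $Z$ is separable, one can take $|\Gamma|\le2^{\mathfrak c}$, where $\mathfrak c$ is the cardinality of $\mathbb R$.

*Proof.* *Step 1: the norm.* Let $\Sigma$ be the set of all sequences $\sigma=(\sigma_n)_{n\ge1}$ in $B_Z$. Let $\lambda$ be an infinite cardinal with $|\Sigma|\le\lambda$ and $|Z^*|\le\lambda$. Let $A$ be a set of cardinality $\lambda^+$, let $B$ be the set of injective mappings $\beta:\Sigma\to A$, and let $\Gamma$ be the disjoint union of $A$ and $B$. If $Z$ is separable, we may take $\lambda=\mathfrak c$, and then $|\Gamma|\le2^{\mathfrak c}$. Write $H=\ell^2(\Gamma)$ and identify $Y^*$ with $Z^*\times H$.

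For $t=(\beta,\sigma,n)\in T:=B\times\Sigma\times\{1,2,\dots\}$, put $\alpha=\beta(\sigma)$ and define
$$z_t=\sigma_n,\qquad p_t(h)=\big(\|h\|^2+2^{-n}|h(\alpha)h(\beta)|\big)^{1/2}\quad(h\in H).$$
The two quadratic forms $\|h\|^2\pm2^{-n}h(\alpha)h(\beta)$ are positive definite. Hence $p_t$ is the maximum of two norms, and $\|h\|\le p_t(h)\le2\|h\|$. Thus $p_t$ is the support function of a symmetric weakly compact convex set $W_t$ with $B_H\subset W_t\subset2B_H$. Define
$$C=\overline{\operatorname{co}}\Big((B_Z\times B_H)\cup\bigcup_{t\in T}\big(\{z_t,-z_t\}\times W_t\big)\Big).$$
This set is symmetric and $B_Z\times B_H\subset C\subset B_Z\times2B_H$. So $C$ is the unit ball of an equivalent norm that satisfies (i). For $a=(g,h)\in Y^*$,
$$s(a):=\sup_Ca=\max\Big\{\|g\|+\|h\|,\ \sup_{t\in T}\big(|g(z_t)|+p_t(h)\big)\Big\}.$$

*Step 2: functionals with a weakly compact set of maximizers.* We claim that if
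$$s(a)>\|g\|+\|h\|,\tag{9}$$
then $\{y\in C:a(y)=s(a)\}$ is nonempty and weakly compact.

Let $2\delta$ be the difference of the two sides of (9), and put
$$T_0=\{t\in T:p_t(h)>\|h\|+\delta\}.$$
This set is nonempty by (9). If $t=(\beta,\sigma,n)\in T_0$ and $\alpha=\beta(\sigma)$, then $2^{-n}|h(\alpha)h(\beta)|>\delta^2$. Since $h\in\ell^2(\Gamma)$, only finitely many triples $(\alpha,\beta,n)$ satisfy this inequality. As $\beta$ is injective, $(\alpha,\beta)$ determines $\sigma$. Therefore $T_0$ is finite.

Let $C_0$ be the convex hull of the sets $\{z_t,-z_t\}\times W_t$ with $t\in T_0$. It is the convex hull of finitely many weakly compact convex sets, so it is weakly compact. Let $C_1$ be the convex hull of the other sets that generate $C$. Then $a\le s(a)-\delta$ on $C_1$, and so $\max_{C_0}a=s(a)$.

If $y=(1-\mu)y_0+\mu y_1$ with $y_i\in C_i$ and $\mu\in[0,1]$, then $\mu\delta\le s(a)-a(y)$. Hence
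$$\operatorname{dist}(y,C_0)\le\delta^{-1}\operatorname{diam}(C)\,\big(s(a)-a(y)\big).$$
By continuity this holds for all $y\in C$. Thus the maximizers of $a$ on $C$ are its maximizers on $C_0$, and the claim follows.

*Step 3: every closed pointed cone $D$ admits $a\in D^+$ satisfying (9).* By the separation theorem, $D^+$ separates the points of $Y$. So for each $\gamma\in\Gamma$ we can choose
$$a_\gamma=(g_\gamma,h_\gamma)\in D^+\quad\text{with}\quad h_\gamma(\gamma)\ne0.$$
Since $|A|=\lambda^+$ and $|Z^*|\le\lambda$, there are $g_0\in Z^*$ and $A'\subset A$ with $|A'|\ge\lambda$ such that $g_\alpha=g_0$ for all $\alpha\in A'$. Fix $\beta\in B$ with range in $A'$. Then choose $\sigma\in\Sigma$ such that
$$(g_0+jg_\beta)(\sigma_n)\ge\|g_0+jg_\beta\|-4^{-n}\qquad\text{whenever } j\in\{1,2,3\},\ n\equiv j \pmod 3.\tag{10}$$
Put $\alpha=\beta(\sigma)\in A'$.

Each of the numbers $(h_\alpha+jh_\beta)(\alpha)$ and $(h_\alpha+jh_\beta)(\beta)$ vanishes for at most one $j$. Fix $j\in\{1,2,3\}$ for which neither vanishes, and let
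$$a=(g,h)=a_\alpha+ja_\beta\in D^+.$$
Then $g=g_0+jg_\beta$ and $\kappa:=|h(\alpha)h(\beta)|/(3\|h\|)>0$. For $t=(\beta,\sigma,n)$,
$$p_t(h)-\|h\|=\frac{2^{-n}|h(\alpha)h(\beta)|}{p_t(h)+\|h\|}\ge2^{-n}\kappa.$$
By (10), $s(a)\ge\|g\|+\|h\|+2^{-n}\kappa-4^{-n}$ for all $n\equiv j\pmod 3$. Taking $n$ large gives (9).

*Step 4: conclusion.* Let $D$ and $a$ be as in Step 3. By Step 2 and the symmetry of $C$, the set $\Phi$ of minimizers of $a$ on $C$ is nonempty and weakly compact. By Lemma 2.1 there is $x\in\operatorname{SMin}(\Phi,\le_D)$. If $y\in C$ and $y\le_Dx$, then $a(y)\le a(x)$. So $y\in\Phi$, and therefore $y=x$. This proves (ii). $\square$

**Remark 5.1.** For $Z=c_0$ the space $Y$ is weakly compactly generated and not reflexive. Hence countable separation cannot be omitted in Theorem 4.1 or Corollary 4.1, nor replaced by weak compact generation. We have not determined the least density of such a counterexample.

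## 6 Normal cones and the space $c_0$

We turn to normal cones, which lie between the cones with the angle property and the pointed cones.

**Definition 6.1.** A sequence $(s_n)_{n\ge0}\subset Y$ is a *summing sequence* if $(s_n-s_{n-1})_{n\ge1}$ is equivalent to the unit vector basis of $c_0$.

Let $\mathbf 1_n\in c_0$ be the indicator of $\{1,\dots,n\}$, with $\mathbf 1_0=0$. For $z\in c_0$, let $z^-$ denote its negative part, and put
$$\psi(z)=\sum_{j\ge1}2^{-j}z_j,\qquad E=\{z\in c_0:\|z^-\|_\infty\le\psi(z)\}.$$

**Lemma 6.1.** $E$ is a closed, based and normal cone.

*Proof.* $E$ is a closed convex cone because $z\mapsto\|z^-\|_\infty$ is continuous and sublinear. We have $\psi\ge0$ on $E$. If $z\in E$ and $\psi(z)=0$, then $z\ge0$, and so $z=0$. Thus $E$ is based.

Let $z,z'\in E$ and $r=\|z+z'\|_\infty$. Both $\|z^-\|_\infty$ and $\|(z')^-\|_\infty$ are at most $\psi(z+z')\le r$. Hence $-r\le z_j\le r-z'_j\le2r$ for all $j$, and $E$ is normal. $\square$

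The next lemma is a Ramsey-type stabilization. It produces a subspace in which any coordinate of a point of the set can be approximately repeated as many times as desired.

**Lemma 6.2.** Let $C\subset c_0$ be bounded and contain every $\mathbf 1_n$, and let $\varepsilon_k>0$ for $k\ge1$. Then there is a linear isometric embedding $J:c_0\to c_0$ such that $C'=J^{-1}(C)$ contains every $\mathbf 1_n$ and has the following property. For all $x\in C'$ and $1\le k\le m$ there is $y\in C'$ with
$$|y_j-x_j|\le\varepsilon_k\quad(1\le j\le k),\qquad y_k=y_{k+1}=\dots=y_m.\tag{11}$$

*Proof.* For an infinite set $I$ of positive integers, let
$$X_I=\{c\in c_0: c_i=c_{i+1}\ \ \forall i\notin I\}.$$
Note that $X_{I'}\subset X_I$ if $I'\subset I$. Let $R$ bound the norms of the elements of $C$. Put $n_0=0$ and $L_0=\{1,2,\dots\}$.

Suppose that $n_0<\dots<n_{k-1}$ and an infinite set $L_{k-1}$ with $\min L_{k-1}>n_{k-1}$ have been chosen. Cover $[-R,R]^k$ by finitely many sets $Q$ of diameter at most $\varepsilon_k$ in the maximum norm. Say that an infinite set $L\subset L_{k-1}$ *realizes* $Q$ if there is
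$$c\in C\cap X_{\{n_1,\dots,n_{k-1}\}\cup L}\quad\text{with}\quad(c_{n_0+1},\dots,c_{n_{k-1}+1})\in Q.$$
If $L$ does not realize $Q$, then neither does any infinite subset of $L$. Go through the sets $Q$ one at a time, passing whenever possible to an infinite subset that does not realize $Q$. This yields an infinite $L_k'\subset L_{k-1}$ such that each $Q$ is realized either by all infinite subsets of $L_k'$ or by none. Put $n_k=\min L_k'$ and $L_k=L_k'\setminus\{n_k\}$.

Let $I=\{n_1,n_2,\dots\}$ and define $(Jx)_i=x_k$ for $n_{k-1}<i\le n_k$. Then $J$ is an isometry onto $X_I$, and $J\mathbf 1_k=\mathbf 1_{n_k}\in C$.

Given $x\in C'$ and $k\le m$, take a set $Q$ of stage $k$ that contains $(x_1,\dots,x_k)$. The point $Jx$ shows that $\{n_j:j\ge k\}\subset L_k'$ realizes $Q$. Hence $\{n_j:j\ge m\}$ also realizes $Q$, through some $c\in C\cap X_I$ that is constant on $(n_{k-1},n_m]$. Then $y=J^{-1}c$ satisfies (11). $\square$

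**Theorem 6.1** (DOMINATION PROPERTY FOR NORMAL CONES). Let $Y$ be any Banach space and let $M\subset Y$ be closed, bounded and convex. The following statements are equivalent.

(a) $M$ contains no summing sequence.

(b) $M$ has the domination property for every closed normal cone.

(c) $M$ has the domination property for every closed, based and normal cone.

*Proof.* (a)$\Rightarrow$(b). Let $D$ be closed and normal with constant $c$. We first show that every $\le_D$-nonincreasing sequence $(x_n)\subset M$ converges in norm.

Given $n_0<n_1<\dots$, put $d_k=x_{n_{k-1}}-x_{n_k}\in D$. If $0\le t_k\le1$, then
$$0\le_D\sum_{k\le m}t_kd_k\le_Dx_{n_0}-x_{n_m}.$$
Splitting arbitrary real coefficients into positive and negative parts, we obtain
$$\Big\|\sum_{k\le m}t_kd_k\Big\|\le2c\operatorname{diam}(M)\max_{k\le m}|t_k|.\tag{12}$$
In particular, $\sum_n|\xi(x_n-x_{n+1})|<\infty$ for every $\xi\in Y^*$, so $(x_n)$ is weakly Cauchy.

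If $(x_n)$ were not weakly convergent, Lemma 2.3 would give a subsequence for which $(d_k)$ is seminormalized and basic. The coefficient functionals of such a sequence are uniformly bounded. Together with (12), this would make $(x_{n_k})$ a summing sequence, contrary to (a).

So $(x_n)$ converges weakly to some $x$, and $x\le_Dx_n$ for all $n$. Given $\varepsilon>0$, Mazur's theorem provides a convex combination $v$ of finitely many $x_n$ with $\|v-x\|\le\varepsilon$. For large $n$ we have $0\le_Dx_n-x\le_Dv-x$, and so $\|x_n-x\|\le c\varepsilon$. This proves norm convergence.

The rest is the usual Bishop–Phelps iteration. Given $x_0\in M$, define recursively
$$S_n=M\cap(x_n-D),\qquad r_n=\sup_{z\in S_n}\|z-x_n\|,$$
and choose $x_{n+1}\in S_n$ with $\|x_{n+1}-x_n\|\ge r_n/2$. The sequence $(x_n)$ converges to some $\bar x\in\bigcap_nS_n$, and hence $r_n\to0$. Therefore $M\cap(\bar x-D)\subset\bigcap_nS_n=\{\bar x\}$, and $\bar x\le_D x_0$.

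(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that $M$ contains a summing sequence $(s_n)$. Let $U:c_0\to Y$ be the isomorphic embedding with $U\mathbf 1_n=s_n-s_0$. Apply Lemma 6.2 to
$$C=\{x\in c_0:s_0+Ux\in M\},\qquad\varepsilon_k=4^{-k-3}.$$
The resulting set $C'$ is convex and bounded in norm by some $R$. We claim that
$$\forall x\in C'\quad\exists y\in C':\qquad y-x\in E\setminus\{0\}.\tag{13}$$
Fix $x\in C'$ and put $\theta_j=\frac14+2^{-j}$.

*Case 1: $x_j\le\theta_j$ for all $j$.* Choose $m\ge1$ with $|x_j|\le1/32$ for $j>m$, and let $y=\mathbf 1_m$ and $z=y-x$. Then $z_j\ge1/4$ for $j\le m$ and $z_j\ge-1/32$ for $j>m$. Hence
$$\psi(z)\ge\tfrac18-\tfrac1{32}>\tfrac1{32}\ge\|z^-\|_\infty.$$

*Case 2: $x_k>\theta_k$ for some $k$.* Since $x\in c_0$, there is a largest such $k$. Then
$$x_k-x_j\ge\theta_k-\theta_{k+1}=2^{-k-1}\qquad\forall j>k.\tag{14}$$
Write $\varepsilon=\varepsilon_k$ and fix an integer $p\ge R/\varepsilon$. Choose $m_1>k$ with $|x_j|\le\varepsilon$ for $j>m_1$. For $i=1,\dots,p$ in turn, choose $y^i\in C'$ satisfying (11) with $m=m_i$, and then $m_{i+1}>m_i$ with $|y^i_j|\le\varepsilon$ for $j>m_{i+1}$. Let
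$$y=\frac1p\sum_{i=1}^py^i\in C',\qquad z=y-x.$$
The coordinates of $z$ satisfy the following estimates.

- If $j\le k$, then $z_j\ge-\varepsilon$ by (11).
- If $k<j\le m_1$, then $z_j\ge2^{-k-1}-\varepsilon$ by (11) and (14).
- If $j>m_1$, then $y^i_j\ge-\varepsilon$ unless $m_i<j\le m_{i+1}$, which happens for at most one $i$. So $y_j\ge-\varepsilon-R/p\ge-2\varepsilon$ and $z_j\ge-3\varepsilon$.

Consequently
$$\psi(z)\ge4^{-k-1}-3\varepsilon=13\varepsilon>3\varepsilon\ge\|z^-\|_\infty.$$

In both cases $z\in E\setminus\{0\}$, which proves (13).

Let $D=-UJ(E)$. By Lemma 6.1 and the Hahn–Banach theorem, $D$ is a closed, based and normal cone in $Y$. Every point of $M\cap(s_0-D)$ has the form $s_0+UJx$ with $x\in C'$. By (13), no such point is a strong minimal point of $M$. Thus (c) fails. $\square$

**Remark 6.1.** The implication (a)$\Rightarrow$(b) does not use convexity. It localizes to a set the known fact that, in a space without copies of $c_0$, bounded sequences that are monotone for a normal cone converge (see [1, 13]). The new part is the converse. There it is not enough to order a summing sequence by the cone generated by its differences, because other points of $M$ may then be minimal. We have proved this converse only for convex sets. By Theorem 5.1 with $Z=c_0$, the domination property in (b) cannot in general be replaced by the existence of one strong minimal point.

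**Corollary 6.1.** Let $Y$ be any Banach space.

(a) $B_Y$ has the domination property for every closed pointed cone if and only if $Y$ is reflexive.

(b) $B_Y$ has the domination property for every closed normal cone if and only if $Y$ contains no isomorphic copy of $c_0$.

*Proof.* Apply Theorems 4.2 and 6.1 to $M=B_Y$. $\square$

**Remark 6.2.** For closed bounded convex sets in Banach spaces, the complementarity observed in [7, Remark 5.3] now takes an exact form.

| Class of closed cones | Sets with the domination property for the whole class | Source |
|---|---|---|
| angle property | all | Bishop–Phelps lemma [2] |
| normal, or based and normal | those containing no summing sequence | Theorem 6.1 |
| pointed, or based | the weakly compact ones | Theorem 4.2 |
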